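# A sharp dimension-free evaluation bound for sparse systems of scalar mixed variational-like inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Yao solved a system of mixed variational-like inequalities by a linearly convergent parallel iteration. We determine how far such a method can be improved when the unknowns are real numbers and the known matrix of coupling constants has row sums at most $r<1$ and at most $\Delta$ nonzero entries in each row and column. Errors are measured in the maximum norm, only evaluations of the mapping are counted, and bounds must hold for any number of unknowns. If $1/(1-r)\geqslant\Delta$, then order $\Delta/\log\Delta$ evaluations are necessary to halve the error bound, even for randomized algorithms. This order is also sufficient, however close $r$ is to $1$. If $1/(1-r)\leqslant\Delta^{1-a}$ for a fixed $a\in(0,1)$, then the order $1/(1-r)$ of the contraction principle is optimal. In the remaining range our bounds differ by at most a logarithmic factor.

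*Mathematics subject classification:* 49J40, 47J20, 65Y20, 68Q17.

*Keywords and phrases:* system of mixed variational-like inequalities, diagonal dominance, iterative algorithm, lower bound.

## 1. Introduction

In 1985, Pang [14] analyzed parallel and serial iterations for variational inequalities over a product of sets. Later, Ceng and Yao [3] treated systems of mixed variational-like inequalities in Hilbert spaces. They assume that the $i$th mapping is strongly monotone in the $i$th unknown and has a separate Lipschitz constant in each unknown. When the coupling is weak enough, their iteration is a contraction, as in the classical theory of $P$-contractions [13]. With contraction factor $r$, it halves the error bound in about $1/(1-r)$ evaluations.

For contractions of a high-dimensional Hilbert space this order is optimal; see Park and Ryu [15]. That lower bound uses arbitrary rotations, which do not preserve coordinatewise Lipschitz bounds. In dimension $N$, accuracy $\varepsilon$ can be reached with a number of evaluations polynomial in $N$ and $\log(1/((1-r)\varepsilon))$. For this, see Huang, Khachiyan and Sikorski [8] in the Euclidean norm and Chen, Li and Yannakakis [4] in the maximum norm. Sparsity has been used to estimate Jacobians [5, 11], and by Dong et al. [6] to reduce the total number of component queries in nonsmooth convex minimization. These results do not determine the cost of a large sparse nonlinear system.

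In this paper, we study scalar unknowns whose coupling matrix is known, has row sums at most $r$, and has at most $\Delta$ nonzero entries in each row and column. Put $\kappa=1/(1-r)$ and $M=\min\{\Delta,\kappa\}$. Let $K$ be the number of evaluations needed, uniformly in the number of unknowns, to halve the radius of a cube known to contain the solution. We prove that
$$
c\,\frac{M}{\ln(2M)}\leqslant K\leqslant C\min\Big\{\kappa,\frac{\Delta}{\ln(2\Delta)}\Big\}
$$
with absolute constants $c,C>0$. We also prove that $K\geqslant c_a\kappa$ when $\kappa\leqslant\Delta^{1-a}$. The lower bounds hold for randomized algorithms. The hard systems have very many unknowns, and we make no claim about the arithmetic cost of our algorithm.

The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [10]. The usual device would hide a random sign vector behind a threshold. This loses a fraction of about $\Delta^{-1/2}$ of the uncertainty per evaluation, so it lasts only about $\sqrt\Delta$ evaluations. Our construction recovers the lost uncertainty in subsequent layers of the system. The factor $\Delta/\log\Delta$ comes, in both bounds, from counting arguments like those of Erdős and Rényi [7] for coin weighing.

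## 2. Formulations and preliminaries

The problem in [3] is to find $x\in\prod_{i=1}^N H_i$ such that
$$
\langle F_i(x),\eta_i(y_i,x_i)\rangle+b_i(x_i,y_i)-b_i(x_i,x_i)\geqslant0,\qquad \forall y_i\in H_i,\quad i=1,\dots,N. \tag{2.1}
$$
The hypotheses of [3] include the following.

- The mapping $F_i$ is $\alpha_i$-$\eta_i$-strongly monotone in $x_i$ and $\beta_{ij}$-Lipschitz in $x_j$.
- The kernel $\eta_i$ is $\sigma_i$-strongly monotone, $\delta_i$-Lipschitz and affine in its second argument, and $\eta_i(u,w)=\eta_i(u,v)+\eta_i(v,w)$.
- The function $b_i$ is linear in its first argument and convex in its second, and $|b_i(u,v)|\leqslant\gamma_i\|u\|\|v\|$.

We allow $\beta_{ij}=0$ and $\gamma_i=0$. We omit the growth condition [3, Assumption 2.1(i)], since it forces $F(0)=0$ and makes $0$ a solution. The convergence proof in [3], with step size $\rho>0$, rests on the inequalities
$$
\theta_i:=\frac{\delta_i\sqrt{\delta_i^2-2\rho\alpha_i+\rho^2\beta_{ii}^2}+\rho\gamma_i}{\sigma_i^2}+\rho\sum_{j\ne i}\frac{\delta_j\beta_{ji}}{\sigma_j^2}<1. \tag{2.2}
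$$

We work with the following normalized scalar problem:
$$
\text{find }x\in\mathbb R^N\text{ with}\quad G_i(x)(y-x_i)+\varphi_i(y)-\varphi_i(x_i)\geqslant0,\qquad\forall y\in\mathbb R,\quad i=1,\dots,N. \tag{2.3}
$$
Here each $\varphi_i$ is proper, convex and lower semicontinuous, and (2.3) means $-G_i(x)\in\partial\varphi_i(x_i)$. We write $Q(m,w)=\{x:\|x-m\|_\infty\leqslant w\}$.

**DEFINITION 2.1.** Let $\Delta\geqslant1$ be an integer and $0<r<1$. The class $\mathcal S(\Delta,r)$ consists of the systems (2.3), with $N$ arbitrary, together with a matrix $\Lambda=(\lambda_{ij})$, such that:

(i) $\Lambda$ is nonnegative, has zero diagonal and row sums at most $r$, and has at most $\Delta$ nonzero entries in each row and column;

(ii) $G$ is Lipschitz continuous and, whenever $x_i\geqslant y_i$,
$$
G_i(x)-G_i(y)\geqslant x_i-y_i-\sum_j\lambda_{ij}|x_j-y_j|; \tag{2.4}
$$

(iii) the solution $x^*$ lies in $Q(0,1)$.

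Conditions (i) and (ii) give a unique solution. Indeed, for fixed other coordinates, the $i$th inequality has a unique solution $S_i(x)$. By (2.4), $|S_i(x)-S_i(y)|\leqslant\sum_j\lambda_{ij}|x_j-y_j|$, so Banach's theorem applies.

**REMARK 2.1.** Every system (2.1) with $H_i=\mathbb R$ that satisfies (2.2) can be put in this form.

The hypotheses give $\eta_i(u,v)=a_i(u-v)$ with $\sigma_i\leqslant a_i\leqslant\delta_i$. Both $b_i(1,\cdot)$ and $-b_i(1,\cdot)$ are convex and vanish at $0$, so $b_i(u,v)=c_iuv$ with $|c_i|\leqslant\gamma_i$. Put $\mu_i=\alpha_i-\gamma_i$. Since $\alpha_i\leqslant\delta_i\beta_{ii}$, the square root in (2.2) is at least $\delta_i-\rho\alpha_i/\delta_i$. Hence
$$
\sum_{j\ne i}\frac{\delta_j\beta_{ji}}{\sigma_j^2}<\frac{\mu_i}{\sigma_i^2}. \tag{2.5}
$$
Thus (2.1) is (2.3) with $\varphi_i=0$ and $G_i=(a_iF_i+c_ix_i)/\mu_i$, and (2.4) holds with $\lambda_{ij}=\delta_i\beta_{ij}/\mu_i$ for $j\ne i$.

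By (2.5), $\Lambda$ has spectral radius less than $1$. Therefore $v=(I-\Lambda)^{-1}\mathbf 1$ is positive and $\Lambda v\leqslant rv$ for some $r<1$. Dividing $x_i$ and $G_i$ by $v_i$ gives row sums at most $r$ and preserves the zero pattern. A translation and a common scaling turn any known cube containing the solution into $Q(0,1)$. In the original variables, our errors are therefore measured in a weighted maximum norm.

**DEFINITION 2.2.** An *algorithm* is given $N$, $\Lambda$ and the $\varphi_i$. It evaluates the whole vector $G$ at adaptively chosen points and then returns a point $\hat x$.

Let $K(\Delta,r,\varepsilon)$ be the least $n$ for which a deterministic algorithm with at most $n$ evaluations achieves $\|\hat x-x^*\|_\infty\leqslant\varepsilon$ throughout $\mathcal S(\Delta,r)$. Define $K^{\rm ran}\leqslant K$ in the same way for randomized algorithms that succeed on each system with probability at least $2/3$.

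We shall use the following results.

**LEMMA 2.1.** [2] *Every hyperplane section of a unit cube has volume at most $\sqrt2$. Equivalently, if $h$ is uniform on $[-1,1]^N$ and $a\neq0$, then $\langle a,h\rangle$ has density at most $1/(\sqrt2\|a\|_2)$.*

**LEMMA 2.2.** (Lovász local lemma; see [1].) *Suppose that each of finitely many events has probability at most $P$ and is mutually independent of all but at most $D$ of the others. If $eP(D+1)\leqslant1$, then with positive probability none of them occurs.*

**LEMMA 2.3.** *If $V\subset\{\pm1\}^\Delta$ and $|V|\geqslant2^\Delta e^{-A}$, then some $s,s'\in V$ agree in at most $\sqrt{2\Delta A}$ coordinates.*

*Proof.* Let $\psi(s)$ be the Hamming distance from $s$ to $-V$, and let $s$ be uniform on $\{\pm1\}^\Delta$. By the bounded differences inequality [9], each of the events $\psi\geqslant\mathbb E\psi+u$ and $\psi\leqslant\mathbb E\psi-u$ has probability at most $e^{-2u^2/\Delta}$ for $u\geqslant0$. Since $\psi=0$ on $-V$, we get $\mathbb E\psi\leqslant\sqrt{\Delta A/2}$. Likewise $\min_V\psi\leqslant\mathbb E\psi+\sqrt{\Delta A/2}$. $\square$

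## 3. System of auxiliary directions and an iterative algorithm

Put
$$
p=\lceil2\Delta^{3/4}\rceil,\qquad q=\lceil10\Delta/\ln(4\Delta)\rceil .
$$
We first establish the existence of $q$ directions that detect every sign pattern in every row of $\Lambda$.

**THEOREM 3.1.** *Let $\Lambda$ satisfy Definition 2.1(i). There exist $h^1,\dots,h^q\in[-1,1]^N$ such that*
$$
\max_{1\leqslant l\leqslant q}\Big|\sum_j\lambda_{ij}s_jh^l_j\Big|\geqslant\frac1p\sum_j\lambda_{ij}|s_j|,\qquad\forall i,\quad\forall s\in\{0,\pm1\}^N. \tag{3.1}
$$

*Proof.* Choose all $h_j^l$ independently and uniformly in $[-1,1]$. If $a\neq0$ has at most $\Delta$ nonzero entries, Lemma 2.1 gives
$$
\mathbb P\big(|\langle a,h^l\rangle|<\|a\|_1/p\big)\leqslant\frac{\sqrt2\|a\|_1}{p\|a\|_2}\leqslant\frac{\sqrt{2\Delta}}p\leqslant(4\Delta)^{-1/4}.
$$
Row $i$ gives at most $3^\Delta$ vectors $a=(\lambda_{ij}s_j)_j$. Hence (3.1) fails in that row with probability at most $3^\Delta(4\Delta)^{-q/4}\leqslant e^{-1.4\Delta}$.

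This event involves only the coordinates in the support of row $i$. That support meets the supports of at most $\Delta(\Delta-1)$ other rows. Since $e\Delta^2e^{-1.4\Delta}\leqslant1$ for $\Delta\geqslant1$, Lemma 2.2 completes the proof. $\square$

Let $\Gamma$ be a finite set of points at which $G$ has been evaluated. Call $x$ *compatible with* $\Gamma$ if there are $\xi_i\in\partial\varphi_i(x_i)$ such that
$$
|x_i-g_i|+\operatorname{sgn}(x_i-g_i)\,(G_i(g)+\xi_i)\leqslant\sum_j\lambda_{ij}|x_j-g_j|,\qquad\forall i,\quad\forall g\in\Gamma .
$$
This condition involves only known data. By (2.4), $x^*$ is compatible, with $\xi_i=-G_i(x^*)$.

Suppose that $x,x'$ are compatible and $x_i'<g_i<x_i$. Adding their inequalities and using the monotonicity of $\partial\varphi_i$, we obtain
$$
x_i-x_i'\leqslant\sum_j\lambda_{ij}\big(|x_j-g_j|+|x_j'-g_j|\big). \tag{3.2}
$$

**LEMMA 3.1.** *Let $x^*\in Q(m,w)$, and let $X$ be the set of points of $Q(m,w)$ compatible with $\Gamma$. In each of the following cases, $X$ lies in a cube $Q(m',w')\subset Q(m,w)$.*

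(i) *$m\in\Gamma$ and $w'=\max\{r,1/2\}\,w$.*

(ii) *$\Gamma\subset Q(m,w/4)$ and $w'=w-\tau$, where $0<\tau\leqslant w/4$ and*
$$
\max_{g\in\Gamma}\sum_j\lambda_{ij}s_j(g_j-m_j)\geqslant\tau\sum_j\lambda_{ij}|s_j|,\qquad\forall i,\quad\forall s\in\{0,\pm1\}^N. \tag{3.3}
$$

*Proof.* The cube can be chosen one coordinate at a time, so it suffices to show that $\operatorname{diam}X\leqslant2w'$. Normalize $m=0$ and $w=1$. Suppose that $x,x'\in X$ satisfy
$$
D:=\|x-x'\|_\infty=x_i-x_i'>2w'.
$$

In case (i) we have $D>1$, so $x_i'<0<x_i$. Then (3.2) with $g=0$ gives $D\leqslant2r$, a contradiction.

In case (ii) we have $D>3/2$, so $x_i'<-1/2$ and $x_i>1/2$. Thus (3.2) holds for all $g\in\Gamma$. Put $z_j=x_j+x_j'$. Let $s_j=\operatorname{sgn}z_j$ if $|z_j|>1$, and $s_j=0$ otherwise. We have
$$
|x_j-g_j|+|x_j'-g_j|=\max\{|x_j-x_j'|,\ |z_j-2g_j|\}.
$$
If $s_j=0$, this is at most $\max\{D,3/2\}=D$. If $s_j\ne0$, then $|x_j-x'_j|\leqslant2-|z_j|<1$ and $|z_j-2g_j|=|z_j|-2s_jg_j$. The maximum is then at most $2-2s_jg_j\leqslant D+2\tau-2s_jg_j$. Therefore
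$$
D\leqslant rD+2\tau\sum_j\lambda_{ij}|s_j|-2\sum_j\lambda_{ij}s_jg_j,\qquad\forall g\in\Gamma.
$$
By (3.3), $D\leqslant rD$, again a contradiction. $\square$

Theorem 3.1 and Lemma 3.1 lead to the following algorithm.

**ALGORITHM 3.1.** Given a cube $Q(c,R)$ containing $x^*$, perform the following cycle.

1. Evaluate $G$ at the $2q$ points $c\pm(R/10)h^l$. Put $m^0=c$ and $w_t=R(1-t/(20p))$.
2. For $t=0,\dots,2p-1$, evaluate $G$ at $2m^t-c$. Let $\Gamma_t$ consist of this point and the points of Step 1. Choose a cube $Q(m^{t+1},w_{t+1})\subset Q(m^t,w_t)$ containing all points of $Q(m^t,w_t)$ compatible with $\Gamma_t$.
3. Start the next cycle from $Q(m^{2p},9R/10)$.

**THEOREM 3.2.** *Algorithm 3.1 is well defined on $\mathcal S(\Delta,r)$, and all its cubes contain $x^*$. For $0<\varepsilon<1$,*
$$
K(\Delta,r,\varepsilon)\leqslant\min\big\{2(p+q)\lceil10\ln(1/\varepsilon)\rceil,\ \lceil2\kappa\ln(1/\varepsilon)\rceil\big\}.
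$$

*Proof.* The cubes of a cycle are nested, so $\|m^t-c\|_\infty\leqslant R-w_t\leqslant R/10$. Hence $\Gamma_t\subset Q(m^t,R/5)\subset Q(m^t,w_t/4)$.

Each point $m^t\pm(R/20)h^l$ is the midpoint of $2m^t-c$ and a point of Step 1. Thus (3.1) implies (3.3) with $\tau=R/(20p)$. Lemma 3.1(ii) supplies the next cube, which contains the compatible point $x^*$.

A cycle uses $2(p+q)$ evaluations and multiplies the radius by $9/10\leqslant e^{-1/10}$. This gives the first bound. For the second, repeatedly evaluate at the center and apply Lemma 3.1(i), noting that $\max\{r,1/2\}\leqslant1-1/(2\kappa)$. $\square$

## 4. Lower bound and complexity analysis

Equip $Y=[-1,1]^\Delta$ with the metric $d(y,z)=\Delta^{-1}\sum_j|y_j-z_j|$. For $s\in\{\pm1\}^\Delta$, the linear function $\ell_s(y)=\Delta^{-1}\sum_js_jy_j$ is $1$-Lipschitz and maps $Y$ into $[-1,1]$.

A *tree system* has one unknown for each vertex of a complete $\Delta$-ary tree, whose leaves have height $0$. It has $\varphi_i=0$ and $G_i(x)=x_i-T_i(x)$. At a leaf, $T_i$ is the constant $1$ or $-1$. At an inner vertex,
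$$
T_i(x)=r\,f_i(\Pi x_{\mathrm{ch}(i)}). \tag{4.1}
$$
Here $x_{\mathrm{ch}(i)}$ lists the unknowns of the children of $i$, $\Pi$ is the coordinatewise projection onto $Y$, and $f_i:Y\to[-1,1]$ is $1$-Lipschitz.

Take $\lambda_{ij}=r/\Delta$ if $j$ is a child of $i$, and $\lambda_{ij}=0$ otherwise. Then tree systems and their disjoint unions belong to $\mathcal S(\Delta,r)$. They are also instances of (2.1), with $F=G$, $\eta_i(u,v)=u-v$ and $b_i=0$. They satisfy (2.2) and [3, condition (4.1)] for $\rho=1$, and the algorithm of [3] becomes $x^{t+1}=T(x^t)$.

Fix integers $n\geqslant1$ and $J\geqslant2$, and put $\zeta=1/J$ and $\zeta_t=2^{-t}\zeta$. The next lemma answers queries at one vertex while keeping many nearly linear functions possible.

**LEMMA 4.1.** *There is a rule that receives $y^1,\dots,y^n\in Y$ one at a time and produces numbers $a_t\in[-1,1]$ and sets $\{\pm1\}^\Delta=V_0\supset V_1\supset\cdots\supset V_n$ with $|V_t|\geqslant2^\Delta J^{-t}$. For every $t\leqslant n$ and $s\in V_t$, there is a $1$-Lipschitz function $f^s:Y\to[-1,1]$ such that*
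$$
|f^s-\ell_s|\leqslant2\zeta\ \text{ on }Y,\qquad f^s(y)=a_u\ \text{ whenever }u\leqslant t\text{ and }d(y,y^u)\leqslant\zeta_{n+1}.
$$

*Proof.* We maintain, for $u,v\leqslant t$ and $s\in V_t$,
$$
|a_u-a_v|\leqslant(d(y^u,y^v)-\zeta_t)_+,\qquad|a_u-\ell_s(y^u)|\leqslant2\zeta-\zeta_t. \tag{4.2}
$$
Given $y=y^{t+1}$, divide $[-1,1]$ into $J$ intervals of length $2\zeta$. One of them contains $\ell_s(y)$ for at least $|V_t|/J$ vectors $s\in V_t$. These vectors form $V_{t+1}$.

Consider $[-1,1]$ together with the following closed intervals:

- those with center $a_u$ and radius $(d(y,y^u)-\zeta_{t+1})_+$, for $u\leqslant t$;
- those with center $\ell_s(y)$ and radius $2\zeta-\zeta_{t+1}$, for $s\in V_{t+1}$.

All centers lie in $[-1,1]$. Two intervals of the first kind meet by (4.2), the triangle inequality and $\zeta_t=2\zeta_{t+1}$. Two of the second kind meet because their centers differ by at most $2\zeta$. Intervals of different kinds meet because
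$$
|a_u-\ell_s(y)|\leqslant2\zeta-2\zeta_{t+1}+d(y,y^u).
$$
Finitely many pairwise intersecting intervals have a common point. Taking it as $a_{t+1}$ preserves (4.2).

Now fix $t$ and $s\in V_t$. Assign the value $a_u$ to the ball of radius $\zeta_{n+1}\leqslant\zeta_t/2$ about $y^u$, for each $u\leqslant t$. By (4.2), this defines a $1$-Lipschitz function on the union of the balls, within $2\zeta$ of $\ell_s$. Extend it to a $1$-Lipschitz function on $Y$ by McShane's theorem. Truncate the extension first to $[\ell_s-2\zeta,\ell_s+2\zeta]$ and then to $[-1,1]$. The result has all the required properties. $\square$

**THEOREM 4.1.** *Let $n,k\geqslant1$ and $J\geqslant2$ be integers, and put*
$$
\omega=\sqrt{\frac{2(n+1)\ln J}{\Delta}},\qquad E=r^{nk}-n\Big(\frac{3k}J+\omega^k\Big).
$$

(i) *There is a finite family $\mathcal F$ of tree systems of height $nk$ such that every deterministic algorithm with $n$ evaluations has error at least $E$ on some member of $\mathcal F$.*

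(ii) *Every randomized algorithm with $n$ evaluations has error at least $E$, with probability at least $2/3$, on some disjoint union of members of $\mathcal F$.*

*Proof.* (i) We construct an adversary that answers the evaluations. Fix a finite $\zeta_{n+1}$-net of $Y$. When a query $x$ arrives, the adversary rounds each vector $\Pi x_{\mathrm{ch}(i)}$ to a nearest point of the net. All its choices will be made by fixed rules from these rounded points.

A *completion* of a vertex $i$ is a choice of the functions $T_j$ on its subtree, of the form prescribed above, that reproduces all answers given so far in that subtree. A completion determines $x_i^*\in[-1,1]$, which we call its *value*.

Define
$$
w_0=1,\qquad w_{t+1}=r^kw_t-3k\zeta-\omega^k.
$$
Then $w_t\leqslant1$ and $w_n\geqslant E$. We prove the following two statements together, for arbitrary sequences of queries.

**$(P_t)$, for $0\leqslant t\leqslant n$.** At a vertex of height $tk$, the first $t$ queries can be answered on its subtree so that two completions remain whose values differ by at least $2w_t$.

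**$(P_{t,l})$, for $0\leqslant t<n$ and $0\leqslant l\leqslant k$.** At a vertex of height $tk+l$, the first $t$ queries can be answered on its subtree so that the following holds. After seeing query $t+1$, the adversary can name a number $m\in[-1,1]$. Then, for either prescribed sign $\chi\in\{\pm1\}$, it can answer that query so that two completions remain whose values $z,z'$ satisfy
$$
\chi(z-m)\geqslant v_l,\qquad\chi(z'-m)\leqslant-v_l+2\omega^l,\qquad\text{where }v_l=r^lw_t-3l\zeta. \tag{4.3}
$$

Statement $(P_0)$ holds because a leaf can have either value $\pm1$.

*From $(P_t)$ to $(P_{t,0})$.* Let $m$ be the midpoint of the two values in $(P_t)$. Given $\chi$, select the completion whose value $z$ satisfies $\chi(z-m)\geqslant0$. Answer query $t+1$ throughout the subtree according to this completion, and use it for both $z$ and $z'$. Then $w_t\leqslant\chi(z-m)\leqslant1\leqslant2-w_t$, which is (4.3).

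*From $(P_{t,l})$ to $(P_{t,l+1})$.* Let $i$ have height $tk+l+1$. On the disjoint subtrees of its children, follow the strategies of $(P_{t,l})$. At $i$ itself, apply Lemma 4.1 to the first $t+1$ rounded points, and answer the $u$th query with $T_i(x)=ra_u$. Every $f^s$ with $s\in V_{t+1}$ reproduces these answers at the actual queries.

After query $t+1$ is seen, the children name numbers $m_j$, which form a vector $\mathbf m\in Y$. By the pigeonhole principle, there are $a\in[-1,1]$ and $V\subset V_{t+1}$ such that
$$
|V|\geqslant2^\Delta J^{-(t+2)}\geqslant2^\Delta J^{-(n+1)},\qquad|\ell_s(\mathbf m)-a|\leqslant\zeta\quad\forall s\in V.
$$
By Lemma 2.3, some $s,s'\in V$ agree in at most $\omega\Delta$ coordinates. The adversary names $m=ra$.

Given $\chi$, prescribe the sign $\chi s_j$ to child $j$. That child answers query $t+1$ and retains completions with values $z_j,z'_j$ satisfying
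$$
\chi s_j(z_j-m_j)\geqslant v_l,\qquad\chi s_j(z_j'-m_j)\leqslant-v_l+2\omega^l.
$$

For the first completion of $i$, use $f^s$ and the completions with values $\mathbf z=(z_j)$. Its value $z=rf^s(\mathbf z)$ satisfies
$$
\chi(z-m)\geqslant r\big(\chi\ell_s(\mathbf z-\mathbf m)-3\zeta\big)\geqslant r(v_l-3\zeta)\geqslant v_{l+1}.
$$

For the second completion, use $f^{s'}$ and the completions with values
$$
y_j=z_j\ \text{ if }s_j'=-s_j,\qquad y_j=z_j'\ \text{ if }s_j'=s_j.
$$
These choices can be combined because the subtrees are disjoint. The quantity $\chi s_j'(y_j-m_j)$ is at most $-v_l$ in the first case and at most $-v_l+2\omega^l$ in the second. The second case occurs for at most $\omega\Delta$ children. Hence $z'=rf^{s'}(y)$ satisfies
$$
\chi(z'-m)\leqslant r(-v_l+2\omega^{l+1}+3\zeta)\leqslant-v_{l+1}+2\omega^{l+1}.
$$

*From $(P_{t,k})$ to $(P_{t+1})$.* Take $\chi=1$. Then $z-z'\geqslant2v_k-2\omega^k=2w_{t+1}$.

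Apply $(P_n)$ at the root. Two tree systems give the same answers to all $n$ queries, and their solutions differ by at least $2E$ at the root. The algorithm has error at least $E$ on one of them. The two systems depend only on the rounded queries, so only finitely many systems arise over all algorithms. They form $\mathcal F$.

(ii) We use the standard product argument for decision trees; compare [12]. Call an output successful if its error is less than $E$. For nonempty $\mathcal A\subset\mathcal F$, let $\pi(\mathcal A,t)$ be the largest fraction of $\mathcal A$ on which a deterministic algorithm with $t$ evaluations succeeds. By (i), $\pi(\mathcal F,n)\leqslant1-1/|\mathcal F|$.

We claim that, on the disjoint unions indexed by $\mathcal A_1\times\cdots\times\mathcal A_L$, the fraction of successes with $t$ evaluations is at most $\prod_u\pi(\mathcal A_u,t)$. For $t=0$ the output is fixed, and the claim is immediate.

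For $t\geqslant1$, the first query partitions each $\mathcal A_u$ into classes $\mathcal A_u'$ according to the answer. It partitions the product into products of these classes. By induction, the fraction of successes is at most
$$
\prod_{u=1}^L\ \sum_{\mathcal A_u'}\frac{|\mathcal A_u'|}{|\mathcal A_u|}\,\pi(\mathcal A_u',t-1)\leqslant\prod_{u=1}^L\pi(\mathcal A_u,t).
$$
Choose $L$ with $(1-1/|\mathcal F|)^L\leqslant1/3$. Averaging over the random choices of the algorithm gives a member of $\mathcal F^L$ on which it succeeds with probability at most $1/3$. $\square$

We now combine the two bounds.

**THEOREM 4.2.** *Let $\kappa=1/(1-r)$ and $M=\min\{\Delta,\kappa\}$. There are absolute constants $c,C>0$ such that*
$$
c\,\frac M{\ln(2M)}\leqslant K^{\rm ran}(\Delta,r,\tfrac12)\leqslant K(\Delta,r,\tfrac12)\leqslant C\min\Big\{\kappa,\frac\Delta{\ln(2\Delta)}\Big\}.
$$
*In particular, both complexities have order $\Delta/\ln(2\Delta)$ when $\kappa\geqslant\Delta$. Moreover, for every $a\in(0,1)$ there is $c_a>0$ such that $K^{\rm ran}(\Delta,r,\frac12)\geqslant c_a\kappa$ whenever $\kappa\leqslant\Delta^{1-a}$.*

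*Proof.* The upper bound follows from Theorem 3.2. At least one evaluation is needed, since a single leaf can have either value $\pm1$.

In Theorem 4.1 take $J=24nk$. Since $r^{nk}\geqslant1-nk/\kappa$, the conditions
$$
nk\leqslant\kappa/8,\qquad\omega^k\leqslant1/(8n) \tag{4.4}
$$
imply $E\geqslant5/8$, and hence $K^{\rm ran}(\Delta,r,\frac12)\geqslant n+1$.

First take $k=\lceil\ln(8n)\rceil$. Then (4.4) holds if $8nk\leqslant\kappa$ and $2e^2(n+1)\ln(24nk)\leqslant\Delta$. There is an absolute constant $C_0\geqslant2$ such that both inequalities follow from $C_0n\ln(2n)\leqslant M$. This is satisfied by $n=\lfloor M/(C_0\ln(2M))\rfloor$ whenever that integer is positive. The first lower bound follows with $c=1/C_0$.

Next let $\kappa\leqslant\Delta^{1-a}$. Take $k=\lceil4/a\rceil$ and $n=\lfloor c_a\kappa\rfloor$, where $c_a\leqslant1/(8k)$. We may assume $n\geqslant1$. Since $\Delta\geqslant\kappa^{1+a}\geqslant n^{1+a}/c_a$, we have
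$$
\omega^2\leqslant4c_an^{-a}\ln(24nk)\leqslant(8n)^{-a/2},
$$
provided that $c_a$ is small enough in terms of $a$ alone. Thus (4.4) holds again. $\square$

When $\Delta$ is unrestricted, even the constant in the error bound of the contraction principle is optimal.

**COROLLARY 4.1.** *Fix $n\geqslant1$ and $r\in(0,1)$. Over tree systems of all degrees and heights, the smallest worst-case error of a deterministic algorithm with $n$ evaluations is exactly $r^n$. It is attained by the algorithm of [3] with $\rho=1$ and $x^0=0$.*

*Proof.* The iteration $x^{t+1}=T(x^t)$ has error at most $r^n$. In Theorem 4.1 take $k=1$, then choose $J$ large, and then $\Delta$ large. This makes $E$ arbitrarily close to $r^n$. $\square$

Finally, a bound independent of $r$ cannot extend to two-dimensional spaces $H_i$. The following example is a quantitative Euclidean counterpart of [4, Theorem 2].

**PROPOSITION 4.1.** *Consider (2.1) with $H_1=H_2=\mathbb R^2$, $\eta_i(u,v)=u-v$, $b_i=0$ and*
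$$
F_1(x)=x_1-rS(x_2),\qquad F_2(x)=x_2-rx_1,
$$
*where $S$ is nonexpansive and $\|x_1^*\|,\|x_2^*\|\leqslant1$. If $\kappa\geqslant112\cdot4^n$, then every deterministic algorithm with $n$ evaluations has $\|\hat x_2-x_2^*\|\geqslant3/5$ for some such $S$.*

*Proof.* Put $h=2^{-n-1}$ and start with the interval $[-1/2,1/2]$. When $S$ is queried at $(u,v)$, split the interval at $u$ if it contains $u$, and keep the longer part. Answer $(u-h\chi,\bar v)$. Here $\bar v$ is the projection of $v$ onto $[-1,1]$, and $\chi$ is the sign of $u-a$ for $a$ interior to the retained interval.

Let $a$ be the midpoint of the final interval. Every query satisfies $|u-a|\geqslant h$. Hence the answers agree with the nonexpansive map $(u,v)\mapsto(u-P_{[-h,h]}(u-a),\bar v)$, where $P$ denotes projection.

Put $z=(a,b)$ with $b=\pm3/5$, and $\nu=r^{-2}-1\leqslant4/\kappa\leqslant h^2/7$. For each query,
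$$
\|r^{-2}z-(u-h\chi,\bar v)\|^2\leqslant(|u-a|-h/2)^2+(|b-\bar v|+\nu)^2\leqslant\|z-(u,v)\|^2-\tfrac34h^2+5\nu.
$$
Since $5\nu\leqslant\frac34h^2$, we may add the value $S(z)=r^{-2}z$ and extend $S$ nonexpansively to $\mathbb R^2$ by Kirszbraun's theorem. The solution is $(z/r,z)$, and both components have norm at most $1$. The two signs of $b$ give identical answers and second components at distance $6/5$. $\square$

**REMARK 4.1.** Theorem 4.2 concerns fixed accuracy and bounds that are uniform in $N$. The trees used for the bound $cM/\ln(2M)$ have at most $\exp(O(\Delta\ln(2\Delta)))$ vertices, and the randomized bound uses many copies of them. We have not determined the complexity when $N$ is polynomial in $\Delta$, the exact order for $\kappa$ just below $\Delta$, or the optimal joint dependence on $\Delta$ and $\varepsilon$.
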